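# Strongly Stable Control of Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially-controllable network, some nodes follow a policy that the operator neither knows nor can change. Liang and Modiano proposed Tracking-MaxWeight (TMW) for queue-agnostic policies and stated that it achieves rate stability. For queue-dependent policies, they bounded the backlog by dropping packets. We obtain bounded backlog without dropping. We first show that TMW can fail to deliver any packet at arbitrarily small load. We then propose Projected-MaxWeight (PMW), which runs MaxWeight on the projection of the queue length vector onto a learned cone. When uncontrollable nodes have fixed but unknown routing proportions, PMW has expected backlog $O(\sqrt T)$ on the whole stability region and average backlog $O(1/\varepsilon)$ at slack $\varepsilon$. Both orders are optimal, and the constants are polynomial in the network size. Next, we treat all monotone policies, which include every queue-agnostic policy and many queue-dependent ones. A model-free algorithm attains the smallest possible backlog growth rate under any stationary event process. Under i.i.d. events, it keeps all moments of the backlog bounded in the interior of the stability region. In this generality, polynomial guarantees in polynomial time are impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

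## I. Introduction

BackPressure routing [19] supports the full stability region of a network, and its average backlog is $O(1/\varepsilon)$ when the arrival rates are at distance $\varepsilon$ from the boundary [15]. These guarantees require every node to take part. In an overlay-underlay network, only the overlay nodes do. The legacy nodes between them forward packets by rules of their own.

Liang and Modiano [9] introduced a general model of such networks and stated two theorems. The first says that TMW achieves rate stability when the uncontrollable nodes ignore queue lengths. Rate stability only asks that the backlog be $o(t)$, so it permits unbounded delay. The second concerns policies that depend on queue lengths. Their algorithm for that case, TUCRL, truncates the backlog at a threshold $V$ and drops an $O(1/V)$ fraction of the packets.

We ask whether the guarantees of BackPressure can be recovered with no packet dropping, and we consider the same two scenarios.

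In the *queue-agnostic* scenario, the difficulty is that a legacy node does not idle when its next hop is congested. Its short queue then hides the backlog behind it. We correct the MaxWeight weights by a Euclidean projection that exposes this backlog.

In the *queue-dependent* scenario, we study policies under which extra packets never reduce deliveries. A fixed finite plan then has a performance guarantee that survives all earlier mistakes, so a bandit algorithm can search among plans.

### A. Related Work

Overlay routing over fixed underlay paths was studied in [8], [16], [17]. Rai, Singh and Modiano [17] prove strong stability for a centralized policy that knows the underlay paths and capacities, and they analyze a distributed policy in a fluid model. The tracking approach of [9] was extended to adversarial nodes in [10] and to underlays that cannot be observed directly in [11]. To our knowledge, the stability guarantees in this line of work are sublinear backlog bounds. We keep the observation model of [9]. Our counterexample concerns only the algorithm in the arXiv version of [9].

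Reinforcement learning can control unbounded queues without dropping when it has side information. This may be a known stabilizing policy [12], a simulator [18], or both together with a known Lyapunov function [13]. We use none of these.

Several of our tools are borrowed. Projections onto cones appear as Lyapunov functions in heavy-traffic analysis [14]. Our one-step projection inequality is the geometric step of Blackwell approachability [5], whose relation to MaxWeight is described in [20]. Our confidence radii have the form used in MOSS [2]. The second algorithm runs Exp3 [3] on blocks of slots, as in [1], and variants of Exp3 were applied to scheduling in [7]. The use of monotonicity and heavily loaded initial states is inspired by the saturation rule [4].

### B. Our Contributions

First, we disprove Theorem 1 of [9] with a three-node network (Proposition 1).

Second, we develop PMW. For unknown fixed routing proportions, it improves rate stability to backlog bounds of optimal order in $T$ and $\varepsilon$ (Theorem 1). The bounds hold at every horizon and have no logarithmic factors.

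Third, we develop Bandit Plan Selection (BPS) for all monotone policies (Theorem 2). It provides the guarantee stated in [9, Theorem 1] on a larger class of networks, and it strengthens that guarantee to bounded moments in the interior of the stability region. For monotone queue-dependent policies, it removes the packet dropping of [9, Theorem 2].

Finally, we show that the efficiency of PMW cannot be extended to all queue-agnostic policies unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 3).

## II. System Model

We use the model of [9], with one index for each (node, flow) pair. The set $\mathcal I$ of $n$ queues is divided into controllable queues $\mathcal C$ and uncontrollable queues $\mathcal U$. An extra index $0$ stands for delivery to the destination. We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, and $\mathbf 1_i$ for the $i$th unit vector.

The *events* $e_t=(\omega_t,\xi_t)$ form a stationary sequence of random vectors. The part $\omega_t$ is seen at the start of slot $t$. It determines the arrivals $a_i(t)$, whose means are $\lambda_i$. It also determines the set $\mathcal F_{\omega_t}$ of nonnegative integer rate vectors $(g_{cj})$ that the controllable queues may offer. This set is closed under lowering entries. The part $\xi_t$ contains any random choices of the uncontrollable nodes and is seen at the end of the slot.

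In each slot, an uncontrollable queue offers a list of next hops, with one entry per unit of offered rate. If it has too few packets, it uses the first entries of the list. This makes explicit a shortage rule that [9] leaves implicit. The order is irrelevant when a queue is offered only one link per slot. The lists are a fixed unknown function of $(e_t,Q(t))$, and the policy is *queue-agnostic* if they depend on $e_t$ alone. A controllable queue with too few packets fills its links in a fixed order.

Let $\tilde f_{ij}(t)$ be the number of packets actually sent from $i$ to $j\in\mathcal I\cup\{0\}$. Then
$$Q_i(t+1)=Q_i(t)+a_i(t)+\sum_j\tilde f_{ji}(t)-\sum_j\tilde f_{ij}(t).\tag{1}$$
A known integer $B$ bounds the total rate offered out of any queue in a slot. It also bounds the arrivals plus the total rate offered into any queue. Unless stated otherwise, $Q(0)=0$. Control policies are causal, may be randomized, and never drop packets.

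**Definition 1.** The network is *rate stable* if $\mathbb E|Q(t)|/t\to0$. It is *strongly stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Q(t)|<\infty .$$
It is *within the stability region* if some control policy, which may know the whole model, makes it rate stable.

Summing (1) over time shows that the flow-conservation condition of [9] places a network within this region.

## III. Queue-Agnostic Uncontrollable Policy

We begin by showing that a new algorithm is needed. TMW keeps virtual queues $X$ and $Y$, initially zero. It chooses rates $g$ for all nodes to maximize $\sum g_{ij}W_{ij}$, where $W_{ij}=X_i-X_j-Y_{ij}$, and executes the controllable part. It then sets
$$X_i\leftarrow\Big[X_i+a_i+\sum_jg_{ji}-\sum_jg_{ij}\Big]^+,\qquad Y_{uj}\leftarrow Y_{uj}+g_{uj}-\tilde f_{uj}\quad(u\in\mathcal U).$$
The variables $X_0$ and $Y_{cj}$, $c\in\mathcal C$, stay at zero. Since [9] does not restrict tie-breaking, we let links of weight zero idle.

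**Proposition 1.** *There is a three-node network with a deterministic queue-agnostic policy such that, for every arrival rate $\lambda\in(0,1)$, the network is within the stability region but TMW delivers no packet.*

*Proof.* A controllable source $s$ receives 60 packets with probability $\lambda/60$ in each slot, independently. It can use one link per slot: a link of capacity 1 to the destination, or a link of capacity 4 to an uncontrollable node $u$. Node $u$ has one link, of capacity 4, which leads back to $s$, and it always offers the full rate. Using the direct link in every slot stabilizes the network.

TMW idles until the first arrival. Put $\Gamma=2X_u-X_s$. We claim that from the next slot on,
$$X_s+X_u=Q_s+Q_u\ge60,\qquad Y_{us}=Q_u-X_u,\qquad Q_u\le4,\qquad\Gamma\le16.$$
These relations hold in that slot. Whenever they hold, $3X_s=2(X_s+X_u)-\Gamma\ge104$, so $X_s>32$ and
$$4W_{su}=2X_s-2\Gamma\ge2X_s-32>X_s=W_{s0}.$$
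Hence $s$ sends four packets to $u$, and $u$ returns its $Q_u$ packets. Neither update of $X$ is truncated at zero, so the first three relations persist.

For the last relation, $\Gamma$ changes by $3(4-g_{us})-a_s$, and $W_{us}=\Gamma-Q_u$. If $\Gamma>4$, then $g_{us}=4$ and $\Gamma$ does not increase. Otherwise its next value is at most 16. This proves the claim, so the direct link is never used. ∎

The proof of [9, Lemma 2] assumes that all physical queues eventually stay large. That assumption fails here.

### A. Projected-MaxWeight Algorithm

Let $D_u(t)=\sum_j\tilde f_{uj}(t)$, and let $d_u(x)$ be its mean in state $x$. This section uses the following assumption.

**Assumption 1 (fixed routing).** The events are i.i.d. For each $u\in\mathcal U$, there are an unknown probability vector $(P_{uj})_{j\in\mathcal I\cup\{0\}}$ and an unknown $\mu_u\in[0,B]$ such that, in every state $x$,
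$$\mathbb E[\tilde f_{uj}(t)\mid Q(t)=x]=P_{uj}\,d_u(x),\qquad d_u(x)\ge\mu_u\ \text{ if }x_u\ge B.\tag{2}$$

For a queue-agnostic policy, we take $\mu_u$ to be the mean list length. Then (2) holds whenever the law of the $r$th entry, given that it exists, does not depend on $r$. This covers single-path routing with random link rates, independent per-packet multipath routing, and every policy that offers each queue at most one transmission per slot. Assumption 1 also allows queue-dependent service rates.

The network has *slack* $\varepsilon\ge0$ if
$$\lambda_i+\sum_j\nu_{ji}-\sum_j\nu_{ij}\le-\varepsilon\qquad\text{for all }i\in\mathcal I\tag{3}$$
for some $\nu$ of the following form. The controllable entries $\nu_{cj}$ are the mean offered rates of a randomized policy that depends only on $\omega_t$. The uncontrollable entries are $\nu_{uj}=r_uP_{uj}$ with $0\le r_u\le\mu_u$.

For queue-agnostic policies satisfying Assumption 1, every network within the stability region has slack $0$. Indeed, the allowed vectors $\nu$ form a compact convex set. Under any control policy, the expected actual transmissions averaged over $t$ slots belong to this set. For that average, the left side of (3) equals $\mathbb EQ_i(t)/t$, and we may take a limit point.

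Write $P_u=(P_{uj})_{j\in\mathcal I}$, and give delivery the weight $w_0=0$. If the weights satisfy $w_u\ge P_u\cdot w$, then forwarding at $u$ never increases the weighted backlog in expectation. The inability to idle $u$ then costs nothing. PMW uses the weights closest to $Q(t)$ that satisfy estimated versions of these inequalities.

For each $u\in\mathcal U$, the algorithm keeps a finite set $S_u$ of nonnegative vectors whose entries sum to at most 1. These sets define the closed convex cone
$$\mathcal K=\{w\in\mathbb R_+^n:\ w_u\ge p\cdot w\ \text{ for all }u\in\mathcal U,\ p\in S_u\}.\tag{4}$$

---
**Algorithm 1: Projected-MaxWeight (PMW)**

Let $\rho$ be the power of two in $[4n,8n)$. Epoch $k=0,1,\dots$ has length $L=\rho^k=2^J$. At its start, set $S_u=\{0\}$ and reset all counts $N_{uj}$ and $N_u$ to zero. In each slot:

1. **Project.** Compute $w(t)=\arg\min_{w\in\mathcal K}\|w-Q(t)\|$.
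2. **Transmit.** Offer $g\in\mathcal F_{\omega_t}$ maximizing $\sum_{c\in\mathcal C}\sum_jg_{cj}\,(w_c(t)-w_j(t))$.
3. **Learn.** Add $\tilde f_{uj}(t)$ to $N_{uj}$ and $D_u(t)$ to $N_u$. For each $m\in\{0,\dots,J\}$, the first time that $N_u\ge B2^m$, add to $S_u$ the vector
$$p^{(m)}_j=\Big[\frac{N_{uj}}{N_u}-\eta_m\Big]^+\ \ (j\in\mathcal I),\qquad\eta_m=3\sqrt{(J-m)2^{-m}}.$$
---

Each epoch starts as plain BackPressure, and the cone shrinks as routes are learned. In the network of Proposition 1, the true constraint is $w_u\ge w_s$, which removes any incentive to use the loop.

### B. Performance of PMW Algorithm

**Theorem 1.** *Suppose that Assumption 1 holds and the network has slack $\varepsilon\ge0$. There is an absolute constant $C$ such that PMW satisfies the following for every $T\ge1$.*

- **(Peak Backlog)**
$$\mathbb E\max_{t\le T}|Q(t)|\le C\,n^{5/2}B\sqrt T.$$
- **(Average Backlog)** *If $\varepsilon>0$, then*
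$$\frac1T\sum_{t<T}\mathbb E|Q(t)|\le\frac{C\,n^4B^2}{\varepsilon}.$$

*If $P$ is known and $S_u=\{P_u\}$ is used throughout, then $\mathbb E|Q(T)|\le nB\sqrt{3T}$, and for $\varepsilon>0$ the average backlog is at most $3nB^2/(2\varepsilon)$.*

*Proof.* We bound the drift of $\|w(t)\|^2$, which cannot increase when the cone shrinks. We then show that the estimation errors in an epoch sum to $O(\sqrt L)$. See Appendix A. ∎

We make three observations. First, PMW does not need $\varepsilon$, $T$, $\lambda$, $\mu$ or $P$. It never uses the offered rates of uncontrollable nodes.

Second, the constants do not depend on the uncontrollable policy. The peak bound holds even if some nodes hold packets forever or route them in cycles. With known $P$, the average bound has the same order $nB^2/\varepsilon$ as the standard bound for fully controlled BackPressure.

Third, the orders in $T$ and $\varepsilon$ are optimal. Consider one uncontrollable queue with independent Bernoulli arrivals and service, of rates $1/2-\varepsilon$ and $1/2$. For $0<\varepsilon<1/2$, its stationary mean is $(1/4-\varepsilon^2)/\varepsilon$. For $\varepsilon=0$, it dominates the positive part of a centered random walk, so $\mathbb EQ(T)=\Omega(\sqrt T)$.

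**Complexity of PMW.** Slot $t$ requires one MaxWeight computation and one convex quadratic program with $n$ variables and $O(n\log(nt+2))$ constraints.

## IV. Queue-Dependent Uncontrollable Policy

We now drop Assumption 1. This section also covers the remaining queue-agnostic policies, whose actual routing proportions vary with the backlog.

### A. Monotone Policies

Fix an event $e$ and a state $x$. Let $\Psi_e(x)\in\mathbb Z_+^{\mathcal I\cup\{0\}}$ record where the packets of $x$ are after the uncontrollable transmissions alone. Coordinate $0$ counts the packets delivered.

**Assumption 2 (monotonicity).** If $x\le y$ coordinatewise, then $\Psi_e(x)\le\Psi_e(y)$ for every $e$.

Every queue-agnostic policy is monotone, because the number of packets that a queue keeps and the number that it sends on each link are nondecreasing in its backlog. The same reasoning covers overflow routing, which sends $\min\{x_u,c\}$ packets on a primary link and $\min\{[x_u-\theta]^+,c'\}$ on a backup link, with $\theta\ge c$.

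Another example is single-flow BackPressure on node-disjoint unit-rate links selected by the event. On each link it maps $(x_i,x_j)$ to $(x_i-1,x_j+1)$ when $x_i>x_j$ and does nothing otherwise. This map preserves order.

Let $V_h(x)$ be the infimum of $\mathbb E|Q(h)|$ over all control policies when $Q(0)=x$, and define
$$\gamma^*=\inf_{h\ge1}V_h(0)/h.$$
Every policy has $\mathbb E|Q(t)|\ge\gamma^*t$. In particular, $\gamma^*=0$ within the stability region.

We call the network *drainable* if, for each queue $i$, there are $m$ and $h$ with $V_h(m\mathbf 1_i)<m$.

**Proposition 2.** *Under Assumption 2, each of the following implies that the network is drainable.*

1. *The optimal long-run average backlog is bounded uniformly over initial states.*
2. *The network is interior to the stability region: for each $i$, it stays within the region when an independent Bernoulli stream of some positive rate is added at $i$.*

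*Proof.* See Appendix B. ∎

The analysis of TUCRL in [9] takes the optimal average backlog to be finite and independent of the initial state, which gives the first condition.

### B. Challenges

Some restriction on the policy is necessary. Consider a source that receives one packet per slot and has unit links to two relays. In network $j\in\{1,2\}$, relay $j$ offers one delivery whenever it is nonempty and the other relay is empty. The other relay never transmits. Both networks are stabilizable, and they look identical until the source first transmits. For any algorithm, one of them therefore has no deliveries with probability at least $1/2$.

There is also a computational obstacle, even for known queue-agnostic policies.

**Proposition 3.** *Fix $\delta>0$. Consider single-flow networks with i.i.d. events, queue-agnostic policies, and controllable links that can all be used simultaneously. Suppose that an algorithm uses $\mathrm{poly}(n,B,t)$ time in slot $t$ and guarantees $\mathbb E|Q(T)|\le\mathrm{poly}(n,B)\,T^{1-\delta}$ within the stability region. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

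*Proof.* We reduce from Independent Set. See Appendix C. ∎

### C. BPS Algorithm

A *plan* of length $h$ consists of $h$ maps. Map $r$ takes the observations $(e_0,\dots,e_{r-1},\omega_r)$ made since the plan started and returns controllable rates in $\{0,\dots,B\}$. If these rates are infeasible, the controllable queues idle. We require the level sets of each map to be finite Boolean combinations of boxes with rational corners, so that there are countably many plans. This is no restriction when the events take finitely many values.

An *arm* is a pair $(\pi,r)$, where $\pi$ is a plan of some length $h$ and $0\le r<h$. To play it in a block of slots, idle for $r$ slots, execute $\pi$ as many complete times as fit, and idle for the rest. Fix any enumeration of the arms.

We use the following form of Exp3 [3], [6, Theorem 3.1]. Consider $K\ge2$ arms, $M$ rounds, and losses in $[0,1]$ that may depend on the player's earlier choices. The player sees only the loss of the chosen arm. With learning rate $\sqrt{2\ln K/(MK)}$, the expected total loss of Exp3 exceeds that of any fixed arm, evaluated on the same loss vectors, by at most
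$$\sqrt{2MK\ln K}.\tag{5}$$

---
**Algorithm 2: Bandit Plan Selection (BPS)**

For frames $k=0,1,\dots$:

1. **Initialize.** Observe the total backlog $q_k$ and set $\ell=\lceil(q_k+2)^{1/6}\rceil$. The frame consists of $\ell^2$ blocks of $\ell$ slots.
2. **Restart.** Start a new copy of Exp3 on the first $\ell$ arms, with one round per block.
3. **Execute.** In each block, play the selected arm. If the total backlog changes by $z$ during the block, report the loss $\frac12+\frac{z}{2nB\ell}$.
---

BPS uses only the events and the total backlog. It does not observe individual queue lengths or estimate the dynamics.

### D. Performance of BPS Algorithm

**Theorem 2.** *Under Assumption 2, BPS drops no packets and has the following properties.*

- **(Throughput)** *For every stationary event process,*
$$\lim_{t\to\infty}\mathbb E|Q(t)|/t=\gamma^*.$$
*In particular, BPS is rate stable on the whole stability region.*
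- **(Queue Length)** *If the events are i.i.d. and the network is drainable, there are network-dependent constants $C,c>0$ such that*
$$\sup_{t\ge0}\mathbb P\big(|Q(t)|\ge z\big)\le Ce^{-c\sqrt z}\qquad\text{for all }z\ge0.$$
*In particular, all moments of the backlog are bounded uniformly in time, and the network is strongly stable.*

*Proof.* Monotonicity bounds the loss of a good plan by a function of the events alone. The regret bound (5) then becomes a drift bound for a frame. See Appendix D. ∎

The first part applies to every queue-agnostic policy, and it gives the optimal growth rate in overload as well. The second part needs neither truncation nor the linear bound on travel times between states assumed for TUCRL. It does not cover non-monotone policies, which TUCRL allows. Its constants depend on the enumeration of the arms and may be very large.

## V. Conclusions

Projecting the queue length vector onto a learned cone recovers the $O(1/\varepsilon)$ backlog of BackPressure when uncontrollable nodes have unknown fixed routing proportions. For all monotone policies, a bandit search over plans gives optimal throughput, and it gives bounded backlog in drainable networks with i.i.d. events. Neither algorithm drops packets. We have not optimized the powers of $n$ in Theorem 1, and we leave non-monotone policies open.

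## References

[1] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *J. Appl. Probab.*, 1995.

[5] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[6] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.

[7] J. Huang, L. Golubchik and L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745.

[8] N. Jones, G. Paschos, B. Shrader and E. Modiano. An overlay architecture for throughput optimal multipath routing. *IEEE/ACM Trans. Netw.*, 2017.

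[9] Q. Liang and E. Modiano. Optimal network control in partially-controllable networks. arXiv:1901.01517; *INFOCOM*, 2019.

[10] Q. Liang and E. Modiano. Optimal network control with adversarial uncontrollable nodes. *MobiHoc*, 2019.

[11] B. Liu, Q. Liang and E. Modiano. Tracking MaxWeight: optimal control for partially observable and controllable networks. *IEEE/ACM Trans. Netw.*, 2023.

[12] B. Liu, Q. Xie and E. Modiano. RL-QN: a reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401.

[13] C. Lu and Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418.

[14] S. T. Maguluri and R. Srikant. Queue length behavior in a switch under the MaxWeight algorithm. arXiv:1503.05872.

[15] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

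[16] G. Paschos and E. Modiano. Throughput optimal routing in overlay networks. *Allerton*, 2014.

[17] A. Rai, R. Singh and E. Modiano. A distributed algorithm for throughput optimal routing in overlay networks. arXiv:1612.05537.

[18] D. Shah, Q. Xie and Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353.

[19] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control*, 1992.

[20] N. Walton and K. Xu. Learning and information in stochastic networks and queues. arXiv:2105.08769.

## Appendix A. Proof of Theorem 1

Define $A_u(w)=\max_{p\in S_u}p\cdot w$ for $u\in\mathcal U$, and $A_c(w)=0$ for $c\in\mathcal C$. We first record the properties of the projection.

**Lemma 1.** *Let $w$ be the projection of $x\ge0$ onto the cone (4).*

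1. *For every $i\in\mathcal I$, we have $0\le w_i-A_i(w)\le x_i$.*
2. *We have $\|w\|\le|x|\le|w|\le\sqrt n\,\|w\|$.*
3. *If $w'$ is the projection of $x+\Delta$ onto a closed convex cone $\mathcal K'\subseteq\mathcal K$, then $\|w'\|\le\|w+\Delta\|$.*

*Proof.* The lower bound in part 1 holds because $w\in\mathcal K$. If $w_i-A_i(w)>x_i$, then $w_i>x_i\ge0$ and all lower bounds on $w_i$ in (4) are strict. Lowering $w_i$ slightly preserves them and can only relax the other constraints. It also brings $w$ closer to $x$, a contradiction.

Projection onto a closed convex cone satisfies
$$w\cdot(x-w)=0,\qquad v\cdot(x-w)\le0\quad\text{for all }v\in\mathcal K.$$
The equality gives $\|w\|\le\|x\|\le|x|$. The all-ones vector lies in $\mathcal K$, so the inequality gives $|x|\le|w|$. Cauchy–Schwarz completes part 2. Finally, $w'\in\mathcal K$, so
$$\|w'\|^2=w'\cdot(x+\Delta)\le w'\cdot(w+\Delta)\le\|w'\|\,\|w+\Delta\|.\qquad∎$$

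Let $\mathcal H_t$ be the history before slot $t$, and let $\Delta(t)=Q(t+1)-Q(t)$. Then $\|\Delta(t)\|^2\le nB^2$. For the sets $S_u$ used in slot $t$, define the errors
$$\alpha_u(t)=\min_{p\in S_u}\|[P_u-p]^+\|,\qquad\beta_u(t)=\max_{p\in S_u}\|[p-P_u]^+\|.$$
Note that $\alpha_u(t)\le1$. In the next lemma, underestimation at a queue is charged only in proportion to the traffic that the queue actually sends.

**Lemma 2.** *With all quantities evaluated in slot $t$,*
$$\mathbb E[w\cdot\Delta\mid\mathcal H_t]\le-\varepsilon|Q|+nB^2+\|w\|\sum_{u\in\mathcal U}\big(d_u(Q)\,\alpha_u+B\beta_u\big).$$

*Proof.* Put $G_u=w_u-P_u\cdot w$ and $d_u=d_u(Q)$. By (1) and (2),
$$\mathbb E[w\cdot\Delta\mid\mathcal H_t]=w\cdot\lambda-\mathbb E\Big[\sum_{c,j}\tilde f_{cj}(w_c-w_j)\,\Big|\,\mathcal H_t\Big]-\sum_ud_uG_u.$$
The actual and offered rates at $c$ differ only if $Q_c<B$. In that case $w_c<B$ by Lemma 1, so
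$$\sum_j(g_{cj}-\tilde f_{cj})(w_c-w_j)\le B^2.$$
Since $\omega_t$ is independent of $\mathcal H_t$, the MaxWeight choice has conditional expected weight at least $\sum_{c,j}\nu_{cj}(w_c-w_j)$. Multiplying (3) by $w_i\ge0$ and summing gives
$$w\cdot\lambda-\sum_{c,j}\nu_{cj}(w_c-w_j)-\sum_ur_uG_u\le-\varepsilon|w|\le-\varepsilon|Q|.$$
Therefore
$$\mathbb E[w\cdot\Delta\mid\mathcal H_t]\le-\varepsilon|Q|+|\mathcal C|B^2+\sum_u(r_u-d_u)G_u.$$
With $A_u=A_u(w)$, write
$$(r_u-d_u)G_u=(r_u-d_u)(w_u-A_u)+r_u(A_u-P_u\cdot w)+d_u(P_u\cdot w-A_u).$$
If $Q_u\ge B$, the first term is nonpositive because $d_u\ge\mu_u\ge r_u$. Otherwise it is at most $B^2$ by Lemma 1. Since $w\ge0$, the other two terms are at most $B\beta_u\|w\|$ and $d_u\alpha_u\|w\|$. ∎

Suppose first that $P$ is known and $S_u=\{P_u\}$. Then $\alpha_u=\beta_u=0$, and Lemmas 1 and 2 give
$$\mathbb E\|w(T)\|^2+2\varepsilon\sum_{t<T}\mathbb E|Q(t)|\le3nB^2T.$$
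Together with $|Q|\le\sqrt n\|w\|$, this proves the last statement of the theorem.

For unknown $P$, fix an epoch of length $L=2^J$ and number its slots $0,\dots,L-1$. Write $\|Z\|_{L^2}=(\mathbb EZ^2)^{1/2}$, and set
$$\mathcal E=\sum_{t<L}\sum_{u\in\mathcal U}\big(D_u(t)\alpha_u(t)+B\beta_u(t)\big).$$

**Lemma 3.** *We have $\|\mathcal E\|_{L^2}=O(n^{3/2}B\sqrt L)$, with an absolute implied constant.*

*Proof.* Fix $u$. Let $x_{mj}$ be the value of $N_{uj}/N_u-P_{uj}$ when $p^{(m)}$ is added, and let $x_{mj}=0$ if it is never added.

The variable $X=\tilde f_{uj}(t)-P_{uj}D_u(t)$ has conditional mean zero and satisfies $|X|\le D_u(t)\le B$. Since $e^{v-v^2}\le1+v$ for $v\ge-1/2$,
$$\exp\big(\theta X-\theta^2BD_u(t)\big)\le1+\theta X\qquad\text{for }|\theta|\le\frac1{2B}.$$
Hence $\exp\big(\theta(N_{uj}-P_{uj}N_u)-\theta^2BN_u\big)$ is a supermartingale that starts at 1.

Stop it when $p^{(m)}$ is added or the epoch ends. For $0<z\le1$, take $\theta=\pm z/(2B)$. On the event $\pm x_{mj}\ge z$, the exponent is at least $N_uz^2/(4B)\ge2^mz^2/4$. Markov's inequality gives
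$$\mathbb P(\pm x_{mj}\ge z)\le e^{-2^mz^2/4},$$
which also holds trivially for $z>1$. Integrating the tails yields
$$\mathbb E\big([-x_{mj}]^+\big)^2\le4\cdot2^{-m},\qquad\mathbb E\big([x_{mj}-\eta_m]^+\big)^2\le4\cdot2^{-m}e^{-9(J-m)/4}.\tag{6}$$

Whenever $p^{(m)}$ exists, $[p^{(m)}_j-P_{uj}]^+=[x_{mj}-\eta_m]^+$. Thus
$$\mathbb E\max_t\beta_u(t)^2\le\frac{4n}L\sum_{l\ge0}(2e^{-9/4})^l\le\frac{6n}L,$$
and so $\|\sum_tB\beta_u(t)\|_{L^2}\le B\sqrt{6nL}$.

In the slots that begin with $N_u<B$, queue $u$ sends at most $2B$ packets in total. In the slots that begin with $B2^m\le N_u<B2^{m+1}$, it sends at most $B2^{m+1}$ packets. In the latter slots $p^{(m)}\in S_u$, so
$$\alpha_u(t)\le\sqrt n\,\eta_m+\Big(\sum_j([-x_{mj}]^+)^2\Big)^{1/2}.$$
By (6) and the triangle inequality,
$$\Big\|\sum_tD_u(t)\alpha_u(t)\Big\|_{L^2}\le2B+2B\sqrt n\sum_{m=0}^J2^{m/2}\big(3\sqrt{J-m}+2\big)=O(B\sqrt{nL}).$$
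Summing over $u$ completes the proof. ∎

Choose an absolute constant $c_0$ such that $\sigma=c_0n^{3/2}B\sqrt L$ satisfies
$$\sigma^2\ge3nB^2L,\qquad\sigma\ge\|\mathcal E\|_{L^2}+4nB\sqrt L.$$
Let $y_t=\|w(t)\|$ for $0\le t\le L$, where $w(L)$ uses the final cone of the epoch, before the reset. Put $Y=\max_ty_t$ and $b=\|y_0\|_{L^2}$.

**Lemma 4.** *We have $\|Y\|_{L^2}\le b+3\sigma$ and $2\varepsilon\sum_{t<L}\mathbb E|Q(t)|\le(b+3\sigma)^2$.*

*Proof.* The cones decrease within the epoch, so Lemma 1 gives
$$y_{t+1}^2\le y_t^2+2w(t)\cdot\Delta(t)+nB^2.$$
Define
$$\zeta_t=w(t)\cdot\Delta(t)-y_t\sum_uD_u(t)\alpha_u(t),\qquad M_t=\sum_{s<t}\big(\zeta_s-\mathbb E[\zeta_s\mid\mathcal H_s]\big).$$
Summing and applying Lemma 2, we get for every $t\le L$
$$y_t^2+2\varepsilon\sum_{s<t}|Q(s)|\le y_0^2+3nB^2L+2Y\mathcal E+2M_t.\tag{7}$$

Let $v=\|Y\|_{L^2}$, which is finite because arrivals are bounded. Since $|\zeta_t|\le2nBy_t$, Doob's inequality gives $\mathbb E\max_t|M_t|\le4nB\sqrt L\,v$. By Cauchy–Schwarz, the expected maximum of the right side of (7) is at most $b^2+\sigma^2+2\sigma v$.

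It follows that $v^2\le b^2+\sigma^2+2\sigma v$, and hence $v\le b+3\sigma$. Taking $t=L$ in (7) now gives
$$2\varepsilon\sum_{t<L}\mathbb E|Q(t)|\le b^2+2b\sigma+7\sigma^2\le(b+3\sigma)^2.\qquad∎$$

Finally, we combine the epochs. Let $b_k,\sigma_k,Y_k$ refer to epoch $k$. We have $b_0=0$ and $\sigma_{k+1}=\sqrt\rho\,\sigma_k\ge2\sqrt n\,\sigma_k$. Applying part 2 of Lemma 1 before and after a reset gives $b_{k+1}\le\sqrt n\,\|Y_k\|_{L^2}$.

If $b_k\le3\sigma_k$, then Lemma 4 gives $\|Y_k\|_{L^2}\le6\sigma_k$, and so $b_{k+1}\le3\sigma_{k+1}$. By induction, these bounds hold for all $k$.

Let epoch $k$ contain slot $T-1$. Its length is at most $\rho T\le8nT$, so $\sigma_k=O(n^2B\sqrt T)$. Therefore
$$\mathbb E\max_{t\le T}|Q(t)|\le\sqrt n\sum_{l\le k}6\sigma_l\le12\sqrt n\,\sigma_k=O(n^{5/2}B\sqrt T)$$
and
$$2\varepsilon\sum_{t<T}\mathbb E|Q(t)|\le\sum_{l\le k}36\sigma_l^2\le48\sigma_k^2=O(n^4B^2T).$$
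This proves Theorem 1. ∎

## Appendix B. Proof of Proposition 2

Under the first condition, take $m$ larger than the uniform bound. Some policy started from $m\mathbf 1_i$ has long-run average backlog below $m$. Hence $\mathbb E|Q(h)|<m$ for some $h$.

Under the second condition, let the extra stream at $i$ have rate $\varepsilon>0$. Let $Q'$ be a rate-stable trajectory of the enlarged system, and choose $h$ with $\mathbb E|Q'(h)|<\varepsilon h$. Start the original network from $m\mathbf 1_i$, where $m=(2B+1)h$. Simulate the extra stream and offer the actual controllable transmissions of $Q'$.

We claim that $Q(t)\ge Q'(t)$ for $t\le h$. At queue $i$, this holds because $Q_i(t)\ge m-Bh=(B+1)h\ge Q'_i(t)$. If the claim holds at time $t$, the two systems make the same controllable transmissions. Assumption 2 then gives the claim at the other queues at time $t+1$. It also shows that the original network delivers at least as many packets in slot $t$. Consequently,
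$$\mathbb E|Q(h)|\le m+\mathbb E|Q'(h)|-\varepsilon h<m.\qquad∎$$

## Appendix C. Proof of Proposition 3

Let $G$ be a graph with $N$ vertices and $E\ge1$ edges, and let $k\le N$. A controllable source $s$ receives $k$ packets per slot. It has a unit link to an uncontrollable node for each vertex of $G$. There are two more uncontrollable nodes, $z$ and $b$.

In each slot, an edge of $G$ is drawn uniformly and independently. Its two endpoints each offer one transmission to $z$. Every other vertex offers one transmission to the destination. Node $z$ always offers the list $(0,b)$, and $b$ never transmits. This policy is queue-agnostic, with $n=N+3$ and $B=N$.

Let $I_t$ be the set of vertices to which the source sends packets in slot $t$. A packet is added to $Q_b(t+3)$ exactly when the edge drawn in slot $t+1$ lies inside $I_t$. If $G$ has an independent set of size $k$, using it in every slot keeps the backlog bounded.

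Otherwise, every vertex set $I$ spans at least $|I|-(k-1)$ edges, since deleting one endpoint of each spanned edge leaves an independent set. Also, $\sum_{t<T}|I_t|=kT-Q_s(T)$. Under any policy and for $T\ge3$, it follows that
$$E\cdot\mathbb EQ_b(T)\ge\sum_{t\le T-3}\big(\mathbb E|I_t|-k+1\big)\ge T-\mathbb EQ_s(T)-2N.$$
Thus $\mathbb E|Q(T)|/T\ge1/(2E)$ for $T\ge4N$.

In the first case, the assumed algorithm has $\mathbb E|Q(T)|/T\le1/(4E)$ for some $T\ge4N$ that is polynomial in $N$. Since $0\le|Q(T)|/T\le N$, polynomially many independent simulations distinguish the two cases with probability at least $2/3$. Hence Independent Set is in BPP. ∎

## Appendix D. Proof of Theorem 2

We first show that a good plan for one state is also good for all larger states.

**Lemma 5.** *For every $x$, $h$ and $\eta>0$, there are a plan $\pi$ of length $h$ and a function $Z$ of $h$ consecutive events with the following properties.*

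1. *We have $|Z|\le nBh$, $Z\ge-|x|$ and $\mathbb EZ\le V_h(x)-|x|+\eta$.*
2. *On every event sequence and from every state $y\ge x$, the total backlog after executing $\pi$ is at most $|y|+Z$.*

*Proof.* Take a policy whose expected final backlog from $x$ is within $\eta/2$ of $V_h(x)$. By fixing its private randomness, we may assume that it is deterministic. Let $Q^x$ be its trajectory, and put $Z^*=|Q^x(h)|-|x|$. Its *actual* controllable transmissions are feasible causal functions of the events. Denote them by $\pi^*$.

Offer $\pi^*$ from $y\ge x$, and call the resulting trajectory $Q^y$. If $Q^y(t)\ge Q^x(t)$, both systems make the same controllable transmissions. By Assumption 2, $Q^y(t+1)\ge Q^x(t+1)$, and the larger system delivers at least as many packets in slot $t$. The arrivals are the same, so induction gives $|Q^y(h)|-|y|\le Z^*$.

The maps in $\pi^*$ take finitely many values, and rational boxes generate the Borel sets. Hence some plan $\pi$ agrees with $\pi^*$ outside a set of event sequences of probability at most $\eta/(4nBh)$. Set $Z=Z^*$ where they agree and $Z=nBh$ elsewhere. ∎

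Write $Z_t=Z(e_t,\dots,e_{t+h-1})$. Let frame $k$ start at time $\tau_k$ and have length $T_k=\ell^3$, so that
$$\sqrt{q_k+2}\le T_k\le8\sqrt{q_k+2}.\tag{8}$$
Let $\mathcal G_k$ be generated by the *entire* event sequence and the random choices of BPS before frame $k$.

**Lemma 6.** *Fix $x,h,\pi,Z$ as in Lemma 5, and fix $\eta>0$. There is an $R\ge1$ such that*
$$\mathbb E[q_{k+1}-q_k\mid\mathcal G_k]\le\frac1h\sum_{t=\tau_k}^{\tau_{k+1}-1}Z_t+\eta T_k$$
*whenever $q_k\ge R$ and $Q_i(\tau_k)\ge x_i+BT_k$ for every $i$ with $x_i>0$.*

*Proof.* The last condition keeps the state at least $x$ throughout the frame, whatever actions are taken. For large $q_k$, we have $\ell\ge h$, and all $h$ arms $(\pi,r)$ are among the first $\ell$.

Condition on $\mathcal G_k$. Define the cost of an arm in a block as the change in total backlog that it would produce from the actual initial state of that block. These costs depend only on the earlier choices of Exp3, so (5) applies after rescaling.

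Arm $(\pi,r)$ idles for fewer than $2h$ slots of a block. By Lemma 5, its cost is at most $2hnB$ plus the sum of $Z_t$ over the times at which it starts $\pi$. As $r$ ranges over $0,\dots,h-1$, these times cover every slot of the block exactly once, except for the last $h-1$ slots. Since $|Z_t|\le nBh$, the average cost of the $h$ arms is at most
$$\frac1h\sum_{t\in\text{block}}Z_t+3hnB.$$
Apply (5) to each of these arms and average over $r$. The expected change over the frame is at most
$$\frac1h\sum_{t=\tau_k}^{\tau_{k+1}-1}Z_t+3hnB\ell^2+2nB\ell\sqrt{2\ell^3\ln\ell}.$$
The last two terms are $o(\ell^3)$, which proves the lemma. ∎

In both parts below, a frame is *low* if $q_k<R$. Frame $0$ is low.

**Throughput.** Fix $\eta>0$ and choose $h$ with $V_h(0)/h\le\gamma^*+\eta$. Apply Lemmas 5 and 6 with $x=0$. Then $Z_t\ge0$, and stationarity gives $\mathbb EZ_t/h\le\gamma^*+2\eta$ for every $t$.

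Fix $t\ge1$. A frame with $\tau_k\le t$ has $q_k\le nBt$, so $T_k=O(\sqrt t)$ by (8). Consider the martingale
$$M_l=\sum_{k<l}\mathbb 1\{\tau_k\le t\}\big(q_{k+1}-\mathbb E[q_{k+1}\mid\mathcal G_k]\big).$$
Its $k$th increment has absolute value at most $2nBT_k$. Moreover, $\sum_{k:\tau_k\le t}T_k^2=O(t^{3/2})$ on every sample path. Doob's inequality gives $\mathbb E\max_l|M_l|=O(t^{3/4})$.

Consider the last low frame that starts by time $t$, and the frame that contains $t$. Each changes the backlog by $O(\sqrt t)$. Lemma 6 applies to every frame strictly between them. Since $Z_s\ge0$,
$$|Q(t)|\le R+O(\sqrt t)+\frac1h\sum_{s<t}Z_s+\eta t+2\max_l|M_l|.$$
Hence $\limsup_t\mathbb E|Q(t)|/t\le\gamma^*+3\eta$. Letting $\eta\downarrow0$ and recalling that $\mathbb E|Q(t)|\ge\gamma^*t$ proves the first part.

**Queue Length.** For each $i$, drainability and Lemma 5 provide a state $m_i\mathbf 1_i$, a plan of length $h_i$, and a function $Z^i$ with $\mathbb EZ^i<0$. Choose $\delta>0$ such that $\mathbb EZ^i/h_i\le-3\delta$ for all $i$. Take $R$ large enough that Lemma 6 applies to all $n$ plans with $\eta=\delta$, and that
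$$q/n\ge\max_im_i+8B\sqrt{q+2}\qquad\text{for all }q\ge R.$$

If $q_k\ge R$, Lemma 6 applies to the plan of a longest queue at time $\tau_k$. Let $\mathcal H_{\tau_k}\subseteq\mathcal G_k$ be the history before the frame. The events from time $\tau_k$ on are i.i.d. and independent of this history. Therefore
$$\mathbb E[q_{k+1}-q_k\mid\mathcal H_{\tau_k}]\le-2\delta T_k\qquad\text{if }q_k\ge R.$$
Put $v_k=\sqrt{q_k+2}$. By (8), we always have $|v_{k+1}-v_k|\le nBT_k/v_k\le8nB$. Concavity of the square root gives
$$\mathbb E[v_{k+1}-v_k\mid\mathcal H_{\tau_k}]\le-\delta T_k/v_k\le-\delta\qquad\text{if }q_k\ge R.$$

Condition on the history at the start of a low frame $j$. Then $v_{j+1}\le\sqrt{R+2}+8nB$. From frame $j+1$ until the next low frame, $v_k+\delta(k-j)$ is a supermartingale with bounded increments. Since $v_k\ge0$, the Azuma–Hoeffding inequality shows that the probability that none of the frames $j+1,\dots,j+l$ is low is at most $C_1e^{-c_1l}$.

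By (8) and the bound on the increments, frames $j,\dots,j+l-1$ last at most $C_2l^2$ slots in total. Thus the time from $\tau_j$ to the start of the next low frame exceeds $r$ with conditional probability at most $C_3e^{-c_3\sqrt r}$. These constants do not depend on $j$ or on the history.

Finally, suppose that $|Q(t)|\ge z>R$, and let $t-r$ be the last start of a low frame by time $t$. Then $r\ge(z-R)/(nB)$, and no low frame starts in $(t-r,t]$. A union bound over $r$ gives
$$\mathbb P(|Q(t)|\ge z)\le\sum_{r\ge(z-R)/(nB)}C_3e^{-c_3\sqrt r}\le Ce^{-c\sqrt z},$$
uniformly in $t$. Enlarging $C$ covers $z\le R$ and completes the proof of Theorem 2. ∎
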